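# THE EFFICIENCY OF HUBER'S REGRESSION ESTIMATE AT NORMAL ERRORS WHEN THE DESIGN IS ARBITRARY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A correct linear model with $k$ parameters is fitted by Huber's estimate with cutoff $c$, although the errors are standard normal. Ties are resolved by taking the fit nearest to the data. For sufficiently small leverages the quadratic risk is approximately $\gamma k$, where $\gamma$ is Huber's asymptotic variance. We prove that if $c$ exceeds an absolute constant, the risk is at most $\gamma k$ for every sample size, dimension and design. The classical asymptotic efficiency is then exactly the worst finite sample efficiency. The constant is not computed, and the statement is false for $c=1/2$. For all $c\ge\sqrt{3/2}$ the risk exceeds $\gamma k$ by at most a multiple of the sum of squared leverages, and an explicit bound is also given. At the customary $c=1.345$, the efficiency is above 85% on every design.

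*Keywords and Phrases:* robust regression, misspecified likelihood, finite sample efficiency, leverage, variable selection

*AMS Subject Classification:* Primary 62J05, Secondary 62F35

## 1. Introduction and Results

Let $Y=\mu+e$ be a vector of $n$ observations, and let a model be given by an $n\times k$ matrix $X$ of rank $k\ge1$. Write $M$ for its hat matrix and $h_i=M_{ii}$ for the leverages. A statistician who fears outliers chooses Huber's likelihood, proportional to $\exp(-\rho)$, where
$$\rho'(x)=\psi(x)=\max\{-c,\min(x,c)\}.$$
The fit $\hat\mu$ minimizes $\sum_i\rho(Y_i-v_i)$ over $v$ in the column space of $X$. If there are several minimizers, we take the one nearest to $Y$. The loss is $L=\|\hat\mu-\mu\|^2$.

Härdle (1987) studied variable selection with an incorrectly chosen likelihood, with particular attention to a robust fit of data that are really normal. He approximates $L$ by $\gamma k$ plus the squared bias, where $\gamma=E\psi^2/(E\psi')^2$, and puts $\gamma$ into the dimension penalty. His design condition requires $k\max_i h_i\to0$, and hence $k^2/n\to0$. With standard normal errors and a correct model, least squares has risk $k$ on every design. Thus $\gamma-1$ is the premium, in the sense of Anscombe (1960), paid for protection that was not needed. We ask how large this premium can be when nothing is assumed about the design.

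Earlier work restricts the design in one way or another. The asymptotic theory of Huber (1973), Portnoy (1984) and Mammen (1989) requires $k/n\to0$ and further conditions. El Karoui et al. (2013) and Donoho and Montanari (2016) find the limiting risk for Gaussian random designs with $k$ proportional to $n$, and Bellec and Koriyama (2025) estimate it. Lei, Bickel and El Karoui (2018) treat a class of fixed designs with strongly convex $\rho$. The closest finite sample result known to us is that of d'Orsi, Novikov and Steurer (2021). They allow heavy tails and bound $L$ by an unspecified multiple of $k$, provided the column space contains no approximately sparse vector. None of these results determines the efficiency in the worst design.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put
$$I_0(x)=1-\Phi(x),\qquad I_j(x)=E(Z-x)_+^j\quad(j\ge1),$$
$$\alpha=P(|Z|>c),\qquad q=1-\alpha,\qquad \gamma=E\psi^2(Z)/q^2 .$$

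**Condition 1.** The errors are independent and standard normal, and $\mu$ lies in the column space of $X$.

**Condition 2.** The cutoff satisfies $c\ge\sqrt{3/2}$.

**Theorem 1.** *There is an absolute constant $c_0\ge\sqrt{3/2}$ such that, under Conditions 1 and 2, for all $n$, $k$ and $X$,*
$$EL\le\gamma k-\frac{\alpha}{14q}\Big(1-\frac{c_0}{c}\Big)\sum_{i=1}^n h_i\min(h_i,c^{-2}).\tag{1}$$
*In particular,*
$$\sup_{n,k,X}\ \frac{EL}{k}=\gamma\qquad\text{for every }c\ge c_0 .$$

**Theorem 2.** *Under Conditions 1 and 2, for all $n$, $k$ and $X$,*
$$EL\le k\,\{1+2I_2(c)+\alpha/c^2\}.\tag{2}$$

Theorem 2 gives the following guarantees for the efficiency $k/EL$.

| $c$ | asymptotic efficiency $1/\gamma$ | lower bound on every design |
|---|---|---|
| 1.345 | 0.950 | 0.857 |
| 1.5 | 0.964 | 0.904 |
| 2 | 0.990 | 0.977 |

**Remark 1.** For $c>c_0$, formula (1) shows that a sequence of designs can approach the worst efficiency only if $\sum h_i^2/k\to0$. Designs with small leverages are therefore the least favorable ones. Under Condition 2 alone, (1) gives $EL\le\gamma k+C\sum h_i^2$ with an absolute constant $C$.

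**Remark 2.** We have not computed $c_0$, and we do not know whether $EL\le\gamma k$ always holds at $c=1.345$. Some restriction on $c$ is necessary, by Example 2. A known error variance is handled by rescaling. Estimation of the scale is not considered.

The difficulty is that $\rho$ has no curvature outside $[-c,c]$, so the Hessian of the objective can be arbitrarily close to singular. We overcome this by comparing the fit with its reflection, using an inequality of Maurey (1991).

Section 2 derives the theorems from four lemmata. Section 3 shows by examples what cannot be improved, and Section 4 returns to the selection of variables. The lemmata are proved in Section 5.

## 2. Proof of the Theorems

By equivariance we may take $\mu=0$. Put $Q=I-M$ and, applying $\psi$ coordinatewise,
$$r=e-\hat\mu,\qquad s=\psi(r),\qquad o=r-s,\qquad w=Mo .$$
The normal equations are $Ms=0$. They give $s=Qe-Qo$ and $\hat\mu=Me-w$. The residual $r$ is an odd function of $Qe$, and so is independent of $Me$. Consequently
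$$EL=k+E\|w\|^2=2k-n+E\|r\|^2,\qquad \|w\|^2=\langle w,o\rangle.\tag{3}$$

Let starred symbols refer to a second data vector. For any choice of minimizers,
$$\langle s-s^*,\hat\mu-\hat\mu^*\rangle=0,\qquad (s_j-s_j^*)(r_j-r_j^*)\ge(s_j-s_j^*)^2,\tag{4}$$
and therefore
$$\|s-s^*\|^2\le\langle s-s^*,e-e^*\rangle .\tag{5}$$
This contraction property is well known; see Bellec and Koriyama (2025) and the references there.

Adding a zero row to $X$ changes nothing, so assume $k<n$. We may further assume that $0<h_i<1$ and that the minimizer is unique for every $e$. Indeed, two distinct minimizers have the same $s$ by (5), so their difference vanishes where $|s_i|<c$. The corresponding rows of $X$ have rank less than $k$, and by the normal equations their span contains a signed sum of all the remaining rows. For almost every $X$ this is impossible, and $0<h_i<1$. If such designs converge to an arbitrary $X$, every limit point of their fits is a minimizer for $X$. Our fit has the smallest residual norm among these minimizers. Hence (3) and Fatou's lemma carry (1) and (2) to the limit.

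Normalize $X$ so that $X'X=I$, and denote its rows by $x_i'$. Define
$$N_i=1\{o_i\ne0\},\qquad \pi_i=EN_i,\qquad D_i=1-N_i,\qquad A=\sum_iD_ix_ix_i' .$$

As in leave-one-out arguments (El Karoui et al., 2013), we vary one observation at a time. Put
$$\sigma_i=(1-h_i)^{1/2},\qquad b_i=c/\sigma_i,\qquad \alpha_i=2I_0(b_i).$$
Let $\nu_i$ be the $i$th column of $Q$ divided by $\sigma_i$; this is a unit vector. Write $Qe=z_i\nu_i+\zeta_i$ with $\zeta_i\perp\nu_i$. Then $z_i$ is standard normal, and $\zeta_i$ is an independent standard normal vector in a subspace. With
$$\tau_i=\sigma_i^{-1}\sum_{j\ne i}Q_{ij}o_j$$
we have
$$w_i=h_io_i-\sigma_i\tau_i,\qquad z_i-\tau_i=s_i/\sigma_i+\sigma_io_i .\tag{6}$$
Thus $s_i/\sigma_i$ is $z_i-\tau_i$ truncated to $[-b_i,b_i]$.

Regard $\tau_i$ as a function of $(z_i,\zeta_i)$. Write $\dot\tau_i$ for its derivative in $z_i$, and $\delta_i=E\dot\tau_i$. Define the following functions of $\zeta_i$:
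$$u_i=\sup_{z_i}\tau_i,\qquad l_i=\inf_{z_i}\tau_i,\qquad t_{i,y}=\sup\{z_i:z_i-\tau_i\le y\}-y\quad(0<y\le b_i).$$
By oddness, $l_i(\zeta_i)=-u_i(-\zeta_i)$. Infinite values are allowed, and functions are evaluated there by their limits. Finally put
$$G_i(u)=-2uI_1(b_i+u),\qquad \omega_i=1-2\alpha h_i,\qquad \lambda=2cI_1(c),$$
$$S=\alpha\sum_ih_i\min(h_i,c^{-2}).$$
Condition 2 gives $\alpha<1/4$, so $\omega_i\in[1/2,1]$. Both conditions are in force in the lemmata.

**Lemma 1.** *Let $x\ge\sqrt{3/2}$.*

*(a) For $j=1,2$ we have $j/(2x)\le I_j(x)/I_{j-1}(x)\le j/x$. Moreover $x+1/(2x)\le\varphi(x)/I_0(x)\le2x$.*

*(b) For $j=0,2$ there is $a\in(0,1]$ such that $I_j(x+u)\le I_j(x)\exp(-2axu)$ for all $u$.*

*(c) There is $\kappa\in(0,x^{-2}]$ such that, for all $u$,*
$$\kappa I_0(x+u)-uI_1(x+u)\le\kappa I_0(x)\exp(-2xu).$$

*(d) We have $\alpha_i\le\alpha\min\{\sigma_i^2,\exp(-c^2h_i/2)\}$ and $I_2(b_i)/\sigma_i^2\le I_2(c)\exp(-c^2h_i/6)$.*

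**Lemma 2.** *(a) The matrix $A$ is invertible, $\tau_i$ is Lipschitz, and almost everywhere*
$$\sigma_i^2\dot\tau_i=D_i(x_i'A^{-1}x_i-h_i),\qquad 0\le\dot\tau_i\le1 .$$

*(b) We have $t_{i,b_i}=u_i$ and*
$$\pi_i=2EI_0(b_i+u_i),\qquad \sigma_i^2Eo_i^2=2EI_2(b_i+u_i),\qquad -\sigma_iE\tau_io_i=EG_i(u_i).$$

*(c) For $0\le y\le b_i$ we have $0\le2I_0(y)-P(|z_i-\tau_i|>y)\le\delta_i$. In particular, $0\le\alpha_i-\pi_i\le\delta_i$.*

**Lemma 3.** *(a) If $\theta$ is odd, nondecreasing and 1-Lipschitz, then*
$$E\exp\{-2y\,\theta(t_{i,y})\}\le1\qquad(0<y\le b_i).$$

*(b) For every set $J$ of observations, $E\prod_{j\in J}N_j\le\alpha^{|J|}$.*

**Lemma 4.** *There is an absolute constant $C$ such that*
$$\sum_i\omega_iE\{G_i(u_i)-\alpha_i\tau_i^2\}\le-\frac{\lambda\alpha}{q}\,k+\frac{CS}{c}.$$

*Proof of Theorem 2.* Lemmata 1(b), 1(d), 2(b) and 3(a), together with Jensen's inequality, give
$$Eo_i^2\le2I_2(b_i)/\sigma_i^2\le2I_2(c)\exp(-c^2h_i/6).\tag{7}$$
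Lemma 1(c) at $x=b_i$, followed by Lemmata 3(a) and 2, gives
$$EG_i(u_i)\le\kappa(\alpha_i-\pi_i)\le\sigma_i^2\delta_i/c^2 .\tag{8}$$
Since $\sum D_ix_i'A^{-1}x_i=k=\sum h_i$, Lemma 2 yields
$$\sum_i\sigma_i^2\delta_i=\sum_i\pi_ih_i\le\alpha k.$$
By (3) and (6), $E\|w\|^2=\sum_i\{h_iEo_i^2+EG_i(u_i)\}$. This proves (2). ∎

*Proof of Theorem 1.* By (3) and (6),
$$q\|w\|^2=\sum_i(w_io_i-\alpha w_i^2)=\sum_i\{h_i(1-\alpha h_i)o_i^2-\omega_i\sigma_i\tau_io_i-\alpha\sigma_i^2\tau_i^2\}.$$
Here $\alpha\sigma_i^2\ge\omega_i\alpha_i$ by Lemma 1(d). Lemma 1(a) gives $2I_2(c)\ge\alpha/(2c^2)$, and $1-\exp(-x/6)\ge\min(x,1)/7$ for $x\ge0$. So (7) implies
$$\sum_ih_iEo_i^2\le2I_2(c)k-S/14.$$
With Lemma 4 we obtain
$$qE\|w\|^2\le\{2I_2(c)-\lambda\alpha/q\}k-(1/14-C/c)S .$$
Integration by parts gives $E\psi^2(Z)=q-\lambda$ and $2I_2(c)=\alpha-\lambda$. The expression in braces therefore equals $q(\gamma-1)$, and (1) follows from (3). That the supremum is at least $\gamma$ is shown in Example 1. ∎

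## 3. Examples

**Example 1.** In the location model $\hat\mu=\hat\beta(1,\dots,1)'$ and $L=n(\hat\beta-\beta)^2$. By Huber (1964), $\sqrt n(\hat\beta-\beta)$ converges in distribution to $N(0,\gamma)$. Fatou's lemma gives $\liminf EL\ge\gamma$. No constant smaller than $\gamma$ can therefore bound $EL/k$ on all designs.

**Example 2.** Take $n=2$, $k=1$ and $0<h_1<1/2$. The normal equation forces $|s_2|<c$, so $o_2=0$ and $\tau_1=0$. Formulas (3) and (6) do not use Condition 2, and they give
$$EL=1+\frac{2h_1}{1-h_1}\,I_2\Big(\frac{c}{\sqrt{1-h_1}}\Big)\longrightarrow1+2I_2(\sqrt2\,c)\qquad\text{as }h_1\uparrow1/2 .$$
For $c=1/2$ the limit is $1.279\ldots$, whereas $\gamma=1.262\ldots$. As $c\to0$, the two quantities tend to $2$ and $\pi/2$. For small cutoffs, therefore, the asymptotic efficiency is not the worst efficiency.

**Example 3.** The requirement that the model be correct cannot be removed by adding a multiple of the squared bias to the bounds. Choose $a$ with $aE\psi(Z+1/2)>c$, and let $n=m+1$,
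$$X=(1,a/m,\dots,a/m)',\qquad \mu=(0,1,\dots,1)'.$$
At $\beta=m/(2a)$ the estimating function is at least $-c+am^{-1}\sum_{j\ge2}\psi(e_j+1/2)$. This is positive with probability tending to one. On that event $\hat\beta>m/(2a)$, and so $L>m^2/(4a^2)$. The squared bias is at most $m$.

## 4. Selection of variables

For normal errors, selecting among Huber fits does not require a leverage condition either. We record the short argument, which is that of Shibata (1981) and Li (1987) combined with equivariance. It concerns Mallows' (1973) criterion computed from the Huber fits,
$$C_p=\|Y-\hat\mu(p)\|^2+2k(p),$$
and makes no assertion about Härdle's score $-\|\hat\mu(p)\|^2+2\gamma k(p)$.

Let the errors be standard normal, let $\mu$ be arbitrary, and let $P_n$ be a finite family of models. Put $R(p)=k(p)+\|Q(p)\mu\|^2$, and assume that $\sum_{p\in P_n}\exp\{-aR(p)\}\to0$ for every $a>0$.

For each model, $\hat\mu-\mu=Me-w-Q\mu$, where $w$ is independent of $Me$. Hence
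$$L=R+\|w\|^2+(\|Me\|^2-k)-2\langle Me,w\rangle,$$
$$C_p-\|e\|^2-L=-2(\|Me\|^2-k)+2\langle Me,w\rangle+2\langle e,Q\mu\rangle .$$
Let $0<\varepsilon<1$. By the normal and chi-square tail bounds, each of $\|Me\|^2-k$, $\langle Me,w\rangle$ and $\langle e,Q\mu\rangle$ is at most $\varepsilon(R+\|w\|^2)$ in absolute value, outside an event of probability at most $6\exp(-\varepsilon^2R/8)$. Thus $(C_p-\|e\|^2)/L(p)\to1$ in probability, uniformly over $P_n$.

A minimizer $\hat p$ of $C_p$ therefore satisfies $L(\hat p)/\min_pL(p)\to1$ in probability. If $P_n$ contains a correct model $p_0$ and Condition 2 holds, then $L(\hat p)\le(1+o_P(1))L(p_0)$, and Theorems 1 and 2 bound $EL(p_0)$ whatever the design.

## 5. Proofs

We use three published inequalities for a standard normal vector $\zeta$.

* If measurable functions $f,g$ with values in $[-\infty,\infty)$ satisfy $f(x)+g(y)\le\|x-y\|^2/4$ for all $x,y$, then $E\exp f(\zeta)\,E\exp g(\zeta)\le1$ (Maurey, 1991).
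* If $f$ is 1-Lipschitz and $f(\zeta)$ has median zero, then $P(f(\zeta)>y)\le I_0(y)$ for $y\ge0$. This is the isoperimetric inequality (Ledoux, 2001).
* If $f$ is Lipschitz, then $\operatorname{Var}f(\zeta)\le E\|\nabla f(\zeta)\|^2$. This is Poincaré's inequality (Ledoux, 2001).

When one observation is fixed, we omit the index $i$ from $\sigma,b,\nu,z,\zeta,\tau,u,l,t_y$ and $G$. We write $E_z$ for expectation with $\zeta$ held fixed.

### Proof of Lemma 1

Put $\varrho_j=I_j(x)/I_{j-1}(x)$. These ratios increase with $j$ by the Cauchy–Schwarz inequality. Integration by parts gives
$$\varrho_j(x+\varrho_{j+1})=j,\qquad \varphi/I_0=x+\varrho_1 .$$
In particular $\varrho_3(x+\varrho_3)\le3\le2x^2$, so $\varrho_1\le\varrho_2\le\varrho_3\le x$. This proves (a).

The functions $I_0$ and $I_2$ are log-concave, being convolutions of log-concave functions. By (a), their logarithmic derivatives at $x$ lie in $[-2x,0)$. This proves (b).

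For (d), integrate from $c$ to $b_i$ the inequalities
$$(\log I_0)'\le-x,\qquad \{\log(x^2I_0)\}'\le\frac{3}{2x}-x\le0,\qquad \{\log(x^2I_2)\}'=\frac2x-x-\varrho_3\le-\frac x3,$$
and use $b_i^2-c^2\ge c^2h_i$. The last inequality uses $\varrho_3\ge\varrho_2\ge1/x$.

For (c), take $\kappa=I_1/(xI_0-I_1)$, evaluated at $x$. Since $xI_0-I_1=x^2I_1+xI_2-I_1\ge x^2I_1$, we have $0<\kappa\le x^{-2}<1$. The left side of (c) is
$$W(u)=I_2(x+u)+xI_1(x+u)-(1-\kappa)I_0(x+u).$$
The choice of $\kappa$ makes $u=0$ a critical point of $\exp(2xu)W(u)$. The critical points are the zeros of
$$V(u)=\frac{W'(u)+2xW(u)}{\varphi(x+u)}=1-\kappa+\int_0^\infty P(y)\exp\{-y^2/2-(x+u)y\}\,dy,$$
where $P(y)=2xy^2+2(x^2-1)y-x(3-2\kappa)$.

On $(0,\infty)$ this polynomial changes sign once, from negative to positive, say at $y_0$. Differentiation under the integral shows that $\exp(uy_0)V'(u)$ is strictly increasing. Hence $V$ has at most two zeros.

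Now $\exp(2xu)W(u)$ tends to zero at both ends of the line, is positive at $0$, and is negative for large $u$. Its critical points are therefore its positive maximum and its negative minimum. The maximum must be at $0$. ∎

### Proof of Lemma 2

If $A$ were singular, some nonzero vector in the column space would be supported on $\{i:|r_i|>c\}$. Adding a small multiple of it to $\hat\mu$ would preserve the normal equations, contrary to uniqueness. So $A$ is invertible, and with $D=\operatorname{diag}(D_i)$,
$$\hat\mu=XA^{-1}X'(De+c\,\operatorname{sign}o).$$
The unique minimizer is continuous in $e$, and it is affine on each of the finitely many convex sets on which $\operatorname{sign}o$ is constant. It is therefore Lipschitz, and $\partial r_i/\partial e_i=1-D_ix_i'A^{-1}x_i$ almost everywhere.

Increasing $e_i$ by $d$ increases $z$ by $\sigma d$ and leaves $\zeta$ fixed. Differentiating the second identity in (6) now gives the formula in (a). The bounds on $\dot\tau$ follow from $D_ix_ix_i'\preceq A\preceq I$.

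Thus $\tau$ and $z-\tau$ are nondecreasing in $z$, and $\tau$ is constant on each half line where $|z-\tau|>b$. Consequently $t_b=u$ and
$$\sigma o_i=(z-b-u)_+-(l-b-z)_+ .\tag{9}$$
Integrating over $z$ and using the symmetry between $l$ and $-u$ proves (b).

By (5), $s_i/\sigma=\langle s,\nu\rangle$ is an odd 1-Lipschitz function of $e$. The isoperimetric inequality gives the lower bound in (c) for $y<b$, and the case $y=b$ follows by letting $y\uparrow b$.

For the upper bound, fix $\zeta$. The function $(1-\dot\tau)1\{|z-\tau|\le y\}$ takes values in $[0,1]$, and its Lebesgue integral in $z$ is at most $2y$. Its integral against $\varphi$ is therefore at most $\int_{-y}^y\varphi$. Hence $P(|z-\tau|\le y)\le1-2I_0(y)+\delta_i$. ∎

### Proof of Lemma 3

(a) Split both sides of (5) into the component along $\nu$ and the orthogonal component. Since $\langle v,d\rangle-\|v\|^2\le\|d\|^2/4$, the numbers $a=s_i/\sigma$ and $a^*=s_i^*/\sigma$ satisfy
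$$(a-a^*)^2-(a-a^*)(z-z^*)\le\|\zeta-\zeta^*\|^2/4.\tag{10}$$
Taking $e^*=0$ shows that $a<y$ for all sufficiently negative $z$. So $t_y>-\infty$.

Suppose that $t_y(\zeta)$ and $t_y(-\zeta^*)$ are finite. Take $z=y+t_y(\zeta)$ and $z^*=-y-t_y(-\zeta^*)$. Then $a=y$ and, by oddness, $a^*=-y$. Formula (10) becomes
$$-2y\{t_y(\zeta)+t_y(-\zeta^*)\}\le\|\zeta-\zeta^*\|^2/4 .$$
Since $-\theta(v)-\theta(v^*)\le(-v-v^*)_+$, the same inequality holds with $\theta(t_y)$ in place of $t_y$. It is trivial if either value of $t_y$ is $+\infty$. Maurey's inequality and the symmetry of $\zeta$ give (a).

(b) Fix signs $\varepsilon_j$, $j\in J$, and the vector $\xi$ of errors outside $J$. Suppose some value of $e_J$ gives $\operatorname{sign}o_J=\varepsilon$, with fit $v$. Then $v$ solves the normal equations throughout the orthant
$$\{e_J:\varepsilon_j(e_j-v_j)>c\text{ for all }j\in J\}.$$
Any two such orthants intersect. By uniqueness, $v$ depends only on $\xi$, and this orthant is exactly the set where $\operatorname{sign}o_J=\varepsilon$. Put $H(\xi)=\sum_{j\in J}\varepsilon_jv_j$, with $H(\xi)=\infty$ if there is no such $e_J$.

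Apply (4) to a point in the orthant for $\xi$ and to the negative of a point in the orthant for $-\xi^*$. For $j\notin J$, the second part of (4) gives $(s_j-s_j^*)(\hat\mu_j-\hat\mu_j^*)\le(\xi_j-\xi_j^*)^2/4$. The first part then gives
$$-2c\{H(\xi)+H(-\xi^*)\}\le\|\xi-\xi^*\|^2/4 .$$
Thus $E\exp(-2cH)\le1$. By Lemma 1(b), the conditional probability of the orthant is
$$\prod_{j\in J}I_0(c+\varepsilon_jv_j)\le I_0(c)^{|J|}\exp(-2acH)$$
for some $a\in(0,1]$. Apply Jensen's inequality and sum over the signs. ∎

### Proof of Lemma 4

The letter $C$ denotes absolute constants, and $\|\cdot\|_F$ is the Frobenius norm. Put $J_i=E\{G_i(u_i)-\alpha_i\tau_i^2\}$. By Lemma 1(d), and because $c^8\alpha$ is bounded,
$$\sum_ih_i^2\alpha_i\le S,\qquad c^6\alpha^2\sum_ih_i^2\le CS.\tag{11}$$
Note also that $\lambda\le\alpha$.

If $h_i>1/2$, the first inequality in (8) gives $J_i\le\alpha c^{-2}\exp(-c^2/4)$. Hence
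$$\omega_iJ_i+\lambda\alpha h_i/q\le Cc^{-1}\alpha h_i\min(h_i,c^{-2}).$$
It remains to treat $O=\{i:h_i\le1/2\}$. For $i\in O$ we have $c\le b_i\le c(1+h_i)$. With $\lambda_i=2\omega_ib_iI_1(b_i)/\sigma_i^2$, the mean value theorem and Lemma 1(a) give
$$|\alpha_i-\alpha|+|\lambda_i-\lambda|\le Cc^2\alpha h_i\qquad(i\in O).\tag{12}$$

**Step 1: the derivative $\dot\tau_i$.** Let
$$\Delta=qI-A=\sum_i(N_i-\alpha)x_ix_i'.$$
The identity $A^{-1}=q^{-1}I+q^{-2}\Delta+q^{-2}\Delta A^{-1}\Delta$ and Lemma 2(a) give
$$\dot\tau_i=D_i(m_i+\eta_i)+\vartheta_i,\tag{13}$$
where
$$m_i=\frac{\alpha h_i}{q\sigma_i^2},\qquad \eta_i=\frac{x_i'\Delta x_i}{q^2\sigma_i^2},\qquad \vartheta_i=\frac{D_i\,x_i'\Delta A^{-1}\Delta x_i}{q^2\sigma_i^2}\ge0 .$$
We have $\sum_i(x_i'\Delta x_i)^2/h_i\le\|\Delta\|_F^2$. Since $A$ and $\Delta$ commute, also $\sum_iD_ix_i'\Delta A^{-1}\Delta x_i=\|\Delta\|_F^2$. Therefore
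$$\sum_O(\eta_i^2/h_i+\vartheta_i)\le C\|\Delta\|_F^2 .$$
Because $0\le\dot\tau_i\le1$, formula (13) implies $\dot\tau_i^2\le(m_i+|\eta_i|)^2+2\vartheta_i$. Thus $T=\sum_OE\dot\tau_i^2$ satisfies $T\le CS+CE\|\Delta\|_F^2$.

Next, $\|\Delta\|_F^2=\sum_{i,j}M_{ij}^2(N_i-\alpha)(N_j-\alpha)$. By Lemmata 2(c) and 3(b),
$$E(N_i-\alpha)^2\le\alpha_i+\alpha^2,\qquad E(N_i-\alpha)(N_j-\alpha)\le\alpha(2\alpha-\pi_i-\pi_j)\quad(i\ne j).\tag{14}$$
Both right sides are nonnegative. Using $\sum_jM_{ij}^2=h_i$, we obtain
$$E\|\Delta\|_F^2\le S_1:=\sum_ih_i^2(\alpha_i+\alpha^2)+2\alpha\sum_ih_i(\alpha-\pi_i).$$
Lemma 2(c) and (12) give $\alpha-\pi_i\le Cc^2\alpha h_i+\delta_i1\{i\in O\}$; outside $O$ this bound is trivial. Hence, by (11) and Cauchy–Schwarz,
$$\alpha\sum_ih_i(\alpha-\pi_i)\le C(S+\sqrt{ST})/c .$$
It follows that $T\le C(S+\sqrt{ST})$, and so $T\le CS$. We have proved
$$S_1+E\|\Delta\|_F^2+\sum_OE(\dot\tau_i^2+\eta_i^2/h_i+\vartheta_i)\le CS,\qquad \alpha\sum_ih_i(\alpha-\pi_i)\le CS/c.\tag{15}$$

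**Step 2: the range of $\tau_i$.** Fix $i\in O$. Lemma 1(a) and the bound $\int_0^y\exp(z^2/2)\,dz\le2\exp(y^2/2)/y$ give
$$\min_{|z|\le b+1/b}\varphi(z)\ge\frac{b\alpha_i}{C},\qquad \int_{|z|\le b+1/b}\frac{dz}{\varphi(z)}\le\frac{C}{b^2\alpha_i}.\tag{16}$$
Let a bar denote truncation to $[-1/b,1/b]$, and put
$$\beta=\bar u-\bar l,\qquad U=\max(|\bar u|,|\bar l|),\qquad \Omega=\{|u|\le1/b,\ |l|\le1/b\}.$$
The event $\Omega$ depends only on $\zeta$ and is invariant under $\zeta\mapsto-\zeta$.

We have $\beta=\int\dot\tau\,1\{|\tau|\le1/b\}\,dz$, and the integrand vanishes for $|z|>b+1/b$. By (16) and Cauchy–Schwarz,
$$\alpha_i\beta^2\le Cb^{-2}E_z\dot\tau^2 .$$

Apply Lemma 3(a) with $y=b$ and $\theta(v)=\operatorname{sign}(v)(|\bar v|-x)_+$, where $x\ge0$. Since $\exp(-2a)\ge(1-a)^2$ for $a\le1$, we obtain $bE\theta(u)^2\le2E\theta(u)$. Integration against $x\,dx$ gives
$$bE\bar u^4\le4E\bar u^3=2E(\bar u^3-\bar l^3)\le3E\{\beta(\bar u^2+\bar l^2)\}\le6(E\beta^2\,E\bar u^4)^{1/2}.$$
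Thus $b^2EU^4\le72E\beta^2$. Also $P(\Omega^c)\le b^4EU^4$. Summing over $i$ and using (15),
$$\sum_O\alpha_i\{E\beta_i^2+b_i^2EU_i^4+b_i^{-2}P(\Omega_i^c)\}\le CS/c^2.\tag{17}$$

We also need tail bounds on $\Omega^c$. Take $\theta(v)=v-\bar v$ in Lemma 3(a). Since $l\le t_y\le u$, we have $\theta(t_y)=0$ on $\Omega$, and so $E[\exp\{-2y\theta(t_y)\};\Omega^c]\le P(\Omega^c)$. As $t_y\ge\theta(t_y)-1/b$, this gives
$$E\{\exp(-2yt_y);\Omega^c\}\le CP(\Omega^c)\qquad(0<y\le b).$$
By Lemma 1(c) and 1(b), respectively,
$$E\{G(u);\Omega^c\}\le C\alpha_ib^{-2}P(\Omega^c),\qquad P(|z-\tau|>y,\ \Omega^c)\le CI_0(y)P(\Omega^c).\tag{18}$$
For the second inequality, the left side equals $2E\{I_0(y+t_y);\Omega^c\}$. If $y\ge\sqrt{3/2}$, we use $I_0(y+t_y)\le I_0(y)\{1+\exp(-2yt_y)\}$. For smaller $y$ the inequality is trivial.

**Step 3: expansion of $J_i$.** Call a term *negligible* if the sum over $O$ of its expected absolute value is at most $CS/c$. By (17) and (18), the contribution of $\Omega^c$ to $J_i$ has a negligible upper bound.

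On $\Omega$, symmetry allows us to replace $G(u)$ by $\{G(u)+G(-l)\}/2$. For $|v|\le1/b$, Taylor's formula and Lemma 1(a) give
$$G(v)\le-2I_1(b)v+\alpha_iv^2-\varphi(b)v^3+Cb^2\alpha_iv^4 .$$
The cubic terms contribute $-\varphi(b)(u^3-l^3)/2\le0$. With $t=(u+l)/2$, we have $(u^2+l^2)/2=t^2+\beta^2/4$ and
$$E_z\tau^2\ge t^2+2t(E_z\tau-t)=t^2-t\int\dot\tau\,(2\Phi(z)-1)\,dz .$$
Hence, on $\Omega$,
$$\frac{G(u)+G(-l)}2-\alpha_iE_z\tau^2\le-\int_{l-b}^{u+b}\dot\tau K\,dz+C\alpha_i(\beta^2+b^2U^4),$$
where
$$K(z)=I_1(b)-\alpha_it\,(2\Phi(z)-1).$$
The remainder is negligible by (17). By (9), the interval of integration is exactly the set where $D_i=1$. We insert the three terms of (13).

*The term $m_i$.* The interval is centered at $t$, so the integral of $2\Phi-1$ over it is at most $2|t|$ in absolute value. Therefore
$$-m_i\int_{l-b}^{u+b}K\,dz\le-2bI_1(b)m_i+\alpha_i(m_i^2+U^4).$$
The second term is negligible by (11) and (17). Dropping the restriction to $\Omega$ in the first term costs at most $\alpha_im_iP(\Omega^c)$, which is negligible because $m_i\le Cb^{-2}$. After multiplication by $\omega_i$, the first term is $-\lambda_i\alpha h_i/q$. By (11) and (12), this differs negligibly from $-\lambda\alpha h_i/q$.

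*The term $\vartheta_i$.* On the interval, $-K\le\alpha_i/b\le Cb^{-2}\varphi$ by (16). The contribution is at most $Cb^{-2}E_z\vartheta_i$, which is negligible by (15).

*The term $\eta_i$.* Put
$$f_i(y)=I_1(b)/\varphi(y),\qquad g_i=D_if_i(s_i/\sigma).$$
The function $f_i$ is even and increases on $[0,b]$. By Lemma 1(a) and (16),
$$f_i(b)\le b^{-2},\qquad Ef_i(\min(|z|,b))^2\le C\alpha_ib^{-4}.\tag{19}$$
On $\Omega$ and within the interval, $\varphi(z)g_i=I_1(b)\exp(-z\tau+\tau^2/2)$, so $|K-\varphi g_i|\le C\alpha_iU$. By (16) and Cauchy–Schwarz,
$$\Big|\int_{l-b}^{u+b}\eta_iK\,dz-E_z\eta_ig_i\Big|\le\frac Cb\,(\alpha_iU^2E_z\eta_i^2)^{1/2}\le\frac Cb\,\{E_z\eta_i^2/h_i+\alpha_ih_i^2+\alpha_iU^4\}.$$
This is negligible by (11), (15) and (17).

Further, (18) and (19) give $E(g_i^2;\Omega^c)\le C\alpha_ib^{-4}P(\Omega^c)$. Thus $\eta_ig_i1_{\Omega^c}$ is negligible as well, by Cauchy–Schwarz, (15) and (17).

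Collecting the terms,
$$\sum_O\omega_iJ_i\le-\frac{\lambda\alpha}{q}\sum_Oh_i-q^{-2}E\operatorname{tr}(\Delta B)+\frac{CS}c,\qquad B=\sum_O\frac{\omega_ig_i}{\sigma_i^2}\,x_ix_i'.\tag{20}$$

**Step 4: the trace in (20).** For $i\in O$ put
$$F_i=\omega_i\sigma_i^{-2}f_i(s_i/\sigma_i),\qquad a_i=\omega_i\sigma_i^{-2}f_i(b_i)\le Cc^{-2},$$
and let both vanish outside $O$. Then $B=\sum_i(F_i-a_iN_i)x_ix_i'$. So $B-\lambda I=B_1-B_2+B_3$, where
$$B_1=\sum_i(F_i-EF_i)x_ix_i',\qquad B_2=\sum_ia_i(N_i-\alpha)x_ix_i',\qquad B_3=\sum_id_ix_ix_i',$$
and $d_i=EF_i-a_i\alpha-\lambda$.

Let $\Pi$ be the Jacobian of $e\mapsto s$, and write $\dot F_i=dF_i/ds_i$. By (5), $I-\Pi\Pi'$ is positive semidefinite. So is its entrywise product with $(M_{ij}^2)$, by Schur's product theorem. Poincaré's inequality, applied to each entry of $B_1$, therefore gives
$$E\|B_1\|_F^2\le E\sum_{i,j}M_{ij}^2(\Pi\Pi')_{ij}\dot F_i\dot F_j\le\sum_ih_i^2E\dot F_i^2 .$$
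For $i\in O$ we have $|\dot F_i|\le Cb_if_i(s_i/\sigma_i)$. By Lemma 2(c), $|s_i|/\sigma_i$ is stochastically smaller than $\min(|z_i|,b_i)$. Hence (19) and (11) give $E\|B_1\|_F^2\le CS/c^2$.

Since $a_i\ge0$ and the bounds in (14) are nonnegative, $E\|B_2\|_F^2\le Cc^{-4}S_1\le CS/c^2$.

For $i\in O$, direct integration gives $Ef_i(\min(|z_i|,b_i))=2b_iI_1(b_i)+\alpha_if_i(b_i)$. By Lemma 2(c), $Ef_i(s_i/\sigma_i)$ differs from this by at most $f_i(b_i)\delta_i$. Thus $|EF_i-\lambda_i-a_i\alpha_i|\le a_i\delta_i$, and (12) yields
$$|d_i|\le Cc^2\alpha h_i+Cc^{-2}\delta_i\qquad(i\in O).$$
Outside $O$ we have $|d_i|=\lambda\le2\alpha h_i$. By (11) and (15),
$$\|B_3\|_F^2=\sum_{i,j}M_{ij}^2d_id_j\le\sum_ih_id_i^2\le CS/c^2 .$$

Finally, $E\operatorname{tr}\Delta=-\sum_ih_i(\alpha-\pi_i)$. Using $\lambda\le\alpha$ and (15),
$$|E\operatorname{tr}(\Delta B)|\le\alpha\sum_ih_i(\alpha-\pi_i)+\big(E\|\Delta\|_F^2\;E\|B-\lambda I\|_F^2\big)^{1/2}\le CS/c .$$
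Insert this in (20) and add the observations outside $O$. ∎
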